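\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\proj}{proj}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Tracking Regret Bound\\ for Point Processes on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Events at the nodes of a network often raise the rate of later events at other
nodes. Hall and Willett gave an online algorithm that tracks these rates while
learning the network. They proved that its regret over a horizon $T$ is
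$O(\sqrt T(1+V))$, where $V$ is the deviation of the comparator from the best
Hawkes dynamics. Their proof passes through a dual parameterization, a
contraction lemma for Bregman divergences, and a mirror descent analysis for a
known network. This paper replaces all three by a linear recursion and the
triangle inequality. The resulting proof is self-contained and takes about a
page. For the same algorithm and step sizes it gives the stronger bound
$O(\sqrt T+V)$, and it does not assume that the estimates stay in a prescribed
box.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many data streams consist of time-stamped events, each of which makes further
events more likely. Examples include:
\begin{itemize}
\item {\bf Online communities,} where a post draws replies and reposts
  \cite{ZZS};
\item {\bf Populations of neurons,} where a spike alters the firing of other
  cells \cite{Pillow}; and
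\item {\bf Fault systems,} where an earthquake sets off others \cite{Ogata}.
\end{itemize}
The multivariate Hawkes process \cite{Hawkes} is a standard model for such
data. Hall and Willett \cite{HW} used it to design a streaming algorithm that
estimates both the event rates and the network of influences. Their main
result \cite[Theorem~2]{HW} bounds the regret of this algorithm against any
sequence of rates, with no probabilistic assumption on the data. Our aim is to
give an elementary proof of that theorem.

The original proof \cite[Appendices~C--G]{HW} specializes the theory of Dynamic
Mirror Descent \cite{DMDconf,DMDjournal}, and we know of no later proof that
avoids this theory. Subsequent regret bounds concern other algorithms. Zhang,
Lu and Zhou \cite{ZLZ} obtain $O(\sqrt{T(1+V)})$ for known non-expansive
dynamics by aggregating several copies of Euclidean gradient descent. Yang
{\em et al.} \cite{Yang} bound the regret of a regularized nonparametric Hawkes
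estimator against a fixed model.

We subtract from the prediction error the part caused by the error in the
network estimate. What remains obeys a linear recursion whose coefficient is
less than one, so it can be summed directly. Compared with \cite{HW}, this
argument
\begin{itemize}
\item[(a)] needs no dual variables, Bregman divergences, strong convexity, or
  preliminary theorem for a known network,
\item[(b)] derives the required lower bound on the estimated rates instead of
  assuming it, and
\item[(c)] improves $\sqrt T(1+V)$ to $\sqrt T+V$.
\end{itemize}

Several ingredients are due to others. The algorithm, and the observation that
its prediction is affine in the network estimate, are from
\cite[Lemma~3]{HW} and \cite{DMDjournal}. The estimate for the network update
is Zinkevich's \cite{Zin}. We reprove both facts below. Subtracting a filtered
parameter error from a state error is a standard device for adaptive observers
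\cite{QZhang}. Geometric forgetting has been used to bound regret in time
series prediction \cite{Anava} and in online control \cite{GAPS}. Our
contribution is to show that these elementary tools suffice for the theorem of
\cite{HW}, and that they sharpen it.

Section~\ref{sec:prob} fixes the model, and Section~\ref{sec:online} defines
regret and outlines the earlier proof. Section~\ref{sec:loss} gives the loss
and the dynamics. Section~\ref{sec:alg} states the algorithm and the theorem,
and compares the hypotheses and constants with those of \cite{HW}. The whole
proof of the theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}. The
later appendices support the comparison and list the notation.

\section{Problem Formulation}
\label{sec:prob}
There are $p$ actors, and the $i^{\rm th}$ event is produced by actor $k_i$ at
time $\tau_i\in(0,T]$. In a Hawkes process with exponential influence, actor
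$k$ has rate
\[
\mu_k(\tau)=\bmu_k+\sum_{i:\,\tau_i<\tau}W_{k,k_i}\,\alpha^{\tau-\tau_i}.
\]
The baseline $\bmu$ and the decay parameter $\alpha\in(0,1)$ are known, and the
nonnegative matrix $W$ is not. The model only motivates the algorithm, and the
events need not follow it.

Time is divided into $n\triangleq T/\delta$ rounds of length $\delta$. The
vector $x_t\in\reals_+^p$ counts the events of each actor in
$((t-1)\delta,t\delta]$. We fix the following throughout.
\begin{itemize}
\item The baseline $\bmu$ and the comparator rates lie in
  $\Lambda\triangleq[\lambda_{\min},\lambda_{\max}]^p$, where
  $\lambda_{\min}>0$.
\item Data are {\em admissible} if $x_t\in[0,\delta x_{\max}]^p$ for all $t$,
  where $x_{\max}<\lambda_{\max}$.
\item The candidate networks form a nonempty closed convex set
  $\cW\subset\reals_+^{p\times p}$ of diameter at most $D$.
\end{itemize}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.
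Logarithms, quotients and inequalities of vectors are taken entry by entry.

\section{Online Learning}
\label{sec:online}
In round $t$ the learner announces a rate vector $\hl_t$, sees $x_t$, and pays
a convex loss $\ell_t(\hl_t)$. It has a family of maps $\Phi_t(\cdot,W)$
describing how rates would evolve under the network $W$.

\begin{definition}[Regret and variation]
For a comparator $\lambda_1,\dots,\lambda_n\in\Lambda$ and a network
$W\in\cW$, let
\[
R\triangleq\sum_{t=1}^{n}\bigl(\ell_t(\hl_t)-\ell_t(\lambda_t)\bigr),
\qquad
V(W)\triangleq\sum_{t=1}^{n-1}\|\lambda_{t+1}-\Phi_t(\lambda_t,W)\|.
\]
\end{definition}

In \cite{HW} the second sum runs to $n$, which can only increase it.

The proof in \cite{HW} compares the learner with an auxiliary learner that is
given $W$, and then compares the auxiliary learner with $(\lambda_t)$. Most of
the work is in the second comparison. There the update is rewritten as mirror
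descent in the variable $\log(\delta\lambda)$, the map $\Phi_t$ is shown not to
increase the associated Bregman divergence, and the divergences are telescoped.
The telescoping divides $V(W)$ by the step size, which produces the product
$\sqrt T\,V(W)$. We use none of these steps.

\section{Loss Function and Dynamic Model}
\label{sec:loss}
The loss is the discretized negative log likelihood
\[
\ell_t(\lambda)=\delta\ip{\ones}{\lambda}-\ip{x_t}{\log(\delta\lambda)}.
\]
It is convex on $(0,\infty)^p$, with gradient $\delta\ones-x_t/\lambda$.

Write $a\triangleq\alpha^\delta\in(0,1)$ for the decay over one round, and
$e_k$ for the $k^{\rm th}$ standard basis vector. The dynamical model is
\begin{equation}
\Phi_t(\lambda,W)=a\lambda+Wy_t+(1-a)\bmu,
\qquad
y_t\triangleq\sum_{i:\,(t-1)\delta<\tau_i\le t\delta}
\alpha^{(t+1)\delta-\tau_i}\,e_{k_i}.
\label{eq:dyn}
\end{equation}
The only property of $y_t$ used in the proof is $0\le y_t\le x_t$.

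\section{Algorithm and Regret Bound}
\label{sec:alg}

\subsection{Tracking with $W$ unknown}
Algorithm~\ref{alg} is Algorithm~2 of \cite{HW}. Its step sizes are
\begin{equation}
\eta_t=\frac{\eta}{\sqrt t}\ \text{ or }\ \eta_t\equiv\frac{\eta}{\sqrt n},
\qquad\qquad
\rho_t=\frac{\rho}{\sqrt t}\ \text{ or }\ \rho_t\equiv\frac{\rho}{\sqrt n},
\label{eq:steps}
\end{equation}
for constants $\eta,\rho>0$.

\begin{algorithm}[ht]
\caption{Hawkes tracking with $W$ unknown (Hall and Willett)}
\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\hl_1=\bmu$, $K_1=0$ and any $\hW_1\in\cW$
\FOR{$t=1,\dots,n$}
\STATE Receive $x_t$ and $y_t$, and put
  $g_t=\nabla\ell_t(\hl_t)=\delta\ones-x_t/\hl_t$
\STATE $\tl_{t+1}=(1-\eta_t)\hl_t+\eta_t x_t/\delta$
\STATE $\hW_{t+1}=\proj_{\cW}\bigl(\hW_t-\rho_t\,g_tK_t^\top\bigr)$
\STATE $K_{t+1}=a(1-\eta_t)K_t+y_t$
\STATE $\hl_{t+1}=\Phi_t(\tl_{t+1},\hW_t)+(\hW_{t+1}-\hW_t)K_{t+1}$
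\ENDFOR
\end{algorithmic}
\end{algorithm}

Given a comparator and a network $W$, define the {\em residual} $r_t$ by
\begin{equation}
\hl_t-\lambda_t=(\hW_t-W)K_t+r_t.
\label{eq:split}
\end{equation}
Line~5 is gradient descent on the first term. The next lemma shows that the
second term does not depend on the network estimates at all.

\begin{lemma}
\label{lem}
Let $q_t\triangleq a(1-\eta_t)$ and $b_t\triangleq\hl_t-\hW_tK_t$. Whatever
the matrices $\hW_t$ are,
\begin{align}
b_{t+1}&=q_tb_t+a\eta_t x_t/\delta+(1-a)\bmu, & b_1&=\bmu,
\label{eq:b}\\
r_{t+1}&=q_tr_t+a\eta_t(x_t/\delta-\lambda_t)
 +\Phi_t(\lambda_t,W)-\lambda_{t+1}, & r_1&=\bmu-\lambda_1.
\label{eq:r}
\end{align}
\end{lemma}

The inputs to \eqref{eq:r} have total size $O(\sqrt n)+V(W)$, and $q_t\le a<1$.
The residuals therefore have total size of the same order, and this gives the
main theorem.

\begin{theorem}[Tracking regret of Algorithm~\ref{alg}]
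\label{thm}
Run Algorithm~\ref{alg} with step sizes \eqref{eq:steps} satisfying
$\eta_t\le1$. Put
\[
B\triangleq\sqrt p\,\lambda_{\max},\qquad
\kappa\triangleq\frac{\delta B}{1-a},\qquad
G\triangleq\frac{\kappa}{\lambda_{\min}}.
\]
For all admissible data and all $\lambda_1,\dots,\lambda_n\in\Lambda$,
\begin{equation}
R\le\Bigl(\frac{D^2}{2\rho}+\rho\,G^2\kappa^2\Bigr)\sqrt n
+\frac{G}{1-a}\Bigl(B+2\eta B\sqrt n+\min_{W\in\cW}V(W)\Bigr).
\label{eq:main}
\end{equation}
In particular, since $1\le\sqrt n=\sqrt{T/\delta}$,
\begin{equation}
R\le C\Bigl(1+\min_{W\in\cW}V(W)\Bigr)\sqrt T,
\label{eq:HW}
\end{equation}
where $C$ does not depend on $T$, the data or the comparator.
\end{theorem}

Inequality \eqref{eq:HW} is the conclusion of \cite[Theorem~2]{HW}. It gives
sublinear regret when $\min_W V(W)=o(\sqrt T)$, whereas \eqref{eq:main} does so
whenever $\min_W V(W)=o(T)$. There is no conflict with the
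$\Omega(\sqrt{T(1+V)})$ lower bound of \cite{ZLZ}, which is for the identity
dynamics.

Our argument relies on $a<1$, which is a hypothesis of \cite[Theorem~2]{HW}. It
bypasses \cite[Theorem~1]{HW} and does not reprove that result, which also
covers known dynamics that are merely non-expansive.

\subsection{The hypotheses}
\label{sec:hyp}
Neither $b_t$ nor $K_t$ depends on the network estimates. Hence, if the network
is {\em frozen} at $W$, meaning that $\hW_t\equiv W$, the algorithm predicts
$b_t+WK_t$. In particular the frozen prediction at $W=\hW_t$, which is how
\cite{HW} writes the denominator in line~3, equals $\hl_t$.

The analysis in \cite[Sections~III-B and V-B]{HW} assumes the following
feasibility condition, for the data to which the theorem applies, that is, for
all admissible data.
\begin{itemize}
\item[(F)] Each $\Phi_t$ maps $\Lambda\times\cW$ into $\Lambda$. With the
  network frozen at any $W\in\cW$, each $\tl_{t+1}$ lies in the interior of
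  $\Lambda$.
\end{itemize}
Theorem~\ref{thm} does not need (F), and its conditions $\eta_t\le1$ and
$D<\infty$ follow from (F). Taking $x_t=0$ gives $(1-\eta_t)\hl_t>0$, so
$\eta_t<1$. Next, apart from the trivial case $\delta x_{\max}<1$ in which no
event can occur, a single event at the end of a round gives $y_t=ae_j$. Then
$\Phi_t(\lambda_{\max}\ones,W)\le\lambda_{\max}\ones$ implies
\begin{equation}
aW_{k,j}\le(1-a)\lambda_{\max}\qquad\text{for all }W\in\cW\text{ and all }k,j,
\label{eq:Wbound}
\end{equation}
so $\cW$ is bounded. If (F) is assumed only for the observed data, some
$\eta_t$ may exceed one. Appendix~\ref{app:large} shows that the same proof
covers this case.

\subsection{The constant}
The statement in \cite{HW} lists $\delta,p,x_{\max},\lambda_{\min}$ and
$\lambda_{\max}$ as the quantities on which $C$ depends. Our constant also
involves $\alpha$, $D$, $\eta$ and $\rho$, which are fixed inputs of the
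algorithm. These enter the original proof as well. For instance, the gradient
descent constant in \cite[Appendix~G]{HW} depends on the size of $\cW$ and on a
bound for $K_t$, and thereby on $\alpha$. The following examples show that the
list cannot be read as exhaustive, whether the step sizes are fixed or retuned.

\begin{proposition}
\label{prop}
Let $p=\delta=x_{\max}=1$, $\Lambda=[1/8,2]$, $\bmu=1/2$ and $\hW_1=0$, and let
$T\ge16$ be even.
\begin{itemize}
\item[(a)] Let $\epsilon=1/\sqrt T$, $\eta_t=\rho_t=\epsilon$,
  $\alpha=1-\epsilon$ and $\cW=[0,\epsilon/4]$. Then {\rm(F)} holds, and there
  are data and a comparator with $V(0)=0$ and $R\ge T/128$.
\item[(b)] Let $\alpha=1-1/T$ and $\cW=\{0\}$. For any step sizes such that
  {\rm(F)} holds, there are data and a comparator with $V(0)\le1/2$ and
  $R\ge T/128$.
\end{itemize}
\end{proposition}

Under (F), dependence on $\alpha$ can be exchanged for dependence on $\cW$. If
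some matrix in $\cW$ has an entry $w>0$, then \eqref{eq:Wbound} gives
$1/(1-a)\le1+\lambda_{\max}/w$. Thus, once a set $\cW\ne\{0\}$ and the
constants $\eta,\rho$ are fixed, our $C$ can be taken to depend only on the
quantities listed in \cite{HW}.

\section{Conclusion}
The prediction error of the Hall--Willett algorithm is the sum of a term
handled by gradient descent and a residual that the exponential dynamics damp
geometrically. Bounding the two terms proves the tracking regret theorem
without mirror descent. It also shows that a comparator's deviation from the
Hawkes dynamics adds to the $\sqrt T$ regret and does not multiply it.

\appendices

\section{Proof of Lemma \ref{lem}}
\label{app:lemma}
The initial values follow from $K_1=0$. Line~7 of the algorithm, followed by
lines~4 and~6, gives
\begin{align*}
b_{t+1}&=\Phi_t(\tl_{t+1},\hW_t)-\hW_tK_{t+1}\\
&=q_t\hl_t+a\eta_tx_t/\delta+\hW_ty_t+(1-a)\bmu-\hW_t(q_tK_t+y_t),
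\end{align*}
which is \eqref{eq:b}. By \eqref{eq:split}, $r_t+\lambda_t=b_t+WK_t$. Adding
$WK_{t+1}=q_tWK_t+Wy_t$ to \eqref{eq:b} therefore gives
\[
r_{t+1}+\lambda_{t+1}=q_t(r_t+\lambda_t)+a\eta_tx_t/\delta+Wy_t+(1-a)\bmu.
\]
Since $q_t\lambda_t=a\lambda_t-a\eta_t\lambda_t$, this is \eqref{eq:r}.
\hfill$\square$

\section{Proof of Theorem \ref{thm}}
\label{app:main}
We have $0\le q_t\le a$ and $\|y_t\|\le\delta B$. By induction, line~6 gives
$K_t\ge0$ and $\|K_t\|\le\kappa$, and \eqref{eq:b} gives $b_t\ge(1-a)\bmu$.
As $\hW_t$ is nonnegative, $\hl_t\ge b_t\ge(1-a)\lambda_{\min}\ones$. Each
entry of $g_t$ is then a difference of two numbers between $0$ and
$\delta\lambda_{\max}/((1-a)\lambda_{\min})$, so $\|g_t\|\le G$.

Fix $W\in\cW$. By convexity of $\ell_t$ and \eqref{eq:split},
\begin{equation}
R\le\sum_{t=1}^n\ip{g_t}{\hl_t-\lambda_t}
\le\sum_{t=1}^n\ip{g_t}{(\hW_t-W)K_t}+G\sum_{t=1}^n\|r_t\|.
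\label{eq:two}
\end{equation}
For either schedule in \eqref{eq:steps}, $\sum_{t\le n}\eta_t\le2\eta\sqrt n$,
$\sum_{t\le n}\rho_t\le2\rho\sqrt n$ and $\rho_n=\rho/\sqrt n$.

{\bf The residual.} The vectors $x_t/\delta$, $\lambda_t$ and $\bmu$ lie in the
cube $[0,\lambda_{\max}]^p$, whose diameter is $B$. Hence \eqref{eq:r} gives
\[
\|r_1\|\le B,\qquad
\|r_{t+1}\|\le a\|r_t\|+B\eta_t+\|\lambda_{t+1}-\Phi_t(\lambda_t,W)\|
\quad(1\le t<n).
\]
Adding these $n$ inequalities and moving the terms $a\|r_t\|$ to the left
yields
\begin{equation}
(1-a)\sum_{t=1}^n\|r_t\|\le B+2\eta B\sqrt n+V(W).
\label{eq:res}
\end{equation}

{\bf The network term.} This is the computation of \cite{Zin}. Let
$d_t=\|\hW_t-W\|^2\le D^2$. Projecting onto $\cW$ does not increase the
distance to $W$, so line~5 gives
\[
d_{t+1}\le\|\hW_t-W-\rho_tg_tK_t^\top\|^2
\le d_t-2\rho_t\ip{g_t}{(\hW_t-W)K_t}+\rho_t^2G^2\kappa^2.
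\]
Divide by $2\rho_t$ and sum by parts, with the convention $1/\rho_0=0$. Since
$1/\rho_t$ is nondecreasing and $d_{n+1}\ge0$,
\begin{align}
\sum_{t=1}^n\ip{g_t}{(\hW_t-W)K_t}
&\le\sum_{t=1}^n\frac{d_t}{2}\Bigl(\frac1{\rho_t}-\frac1{\rho_{t-1}}\Bigr)
 +\frac{G^2\kappa^2}{2}\sum_{t=1}^n\rho_t\nonumber\\
&\le\Bigl(\frac{D^2}{2\rho}+\rho\,G^2\kappa^2\Bigr)\sqrt n.
\label{eq:net}
\end{align}
Substituting \eqref{eq:res} and \eqref{eq:net} into \eqref{eq:two} and
minimizing over $W$ proves \eqref{eq:main}. \hfill$\square$

\section{Step Sizes Greater Than One}
\label{app:large}
Drop the condition $\eta_t\le1$, and assume instead that (F) holds for the
observed data. Then $\hl_t$ is a frozen prediction by Section~\ref{sec:hyp}, so
it lies in $\Lambda$ and $\|g_t\|\le G$.

We have $|q_t|\le a$ unless $\eta_t>2$. That can happen only for $t<\eta^2$,
and then $|q_t|\le a\eta$. Hence
\[
|q_s\cdots q_{t-1}|\le Ma^{t-s}\quad(s<t),
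\qquad M\triangleq\max(1,\eta)^{\eta^2}.
\]
Unrolling line~6 and \eqref{eq:r} and summing geometric series gives
$\|K_t\|\le M\kappa$, and gives \eqref{eq:res} with its right side multiplied
by $M$. The rest of Appendix~\ref{app:main} is unchanged, so \eqref{eq:main}
holds with its right side multiplied by $M^2$.

\section{Proof of Proposition \ref{prop}}
\label{app:prop}
{\bf Part (a).} Here $\epsilon\le1/4$, $a=1-\epsilon$ and $q_t=a^2$. We first
check (F) for arbitrary admissible data. The value $\Phi_t(\lambda,W)$ is a
convex combination of $\lambda$ and $1/2+Wy_t/\epsilon\in[1/2,3/4]$, so
$\Phi_t$ preserves $\Lambda$. Induction gives $b_t\in[1/4,1]$ and
$K_t\in[0,1/\epsilon]$. Frozen predictions therefore lie in $[1/4,5/4]$, and
the corresponding $\tl_{t+1}$ lie in $[3/16,5/4]$, which is in the interior of
$\Lambda$.

Now place one event at each odd integer time, so that $y_t=ax_t$. Take
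$\lambda_t\equiv1/2$, for which $V(0)=0$. Solving \eqref{eq:b} gives
\[
b_t-\frac12=(-1)^t\,\frac{a\epsilon}{2}\sum_{j=0}^{t-2}(-a^2)^j,
\]
so $b_t\le1/2$ for odd $t$ and $b_t\ge1/2$ for even $t$. Also $K_t\ge a^3>1/4$
for $t\ge2$.

In an even round $g_t=1$, so line~5 gives $\hW_{t+1}=0$. In an odd round we
thus have $\hl_t=b_t\le1/2$ and $g_t\le-1$, and line~5 gives
$\hW_{t+1}=\epsilon/4$ if $t\ge3$.

Odd rounds contribute nonnegatively to $R$, because $\lambda-\log\lambda$
decreases on $(0,1]$. An even round contributes
$\hl_t-1/2\ge\hW_tK_t\ge0$. For even $t>T/2$ we have
$a^{2t}\le e^{-\sqrt T}<1/3$, and so
\[
K_t=a\,\frac{1-a^{2t}}{1-a^4}\ge\frac{(3/4)(2/3)}{4\epsilon}
=\frac1{8\epsilon}.
\]
There are at least $T/4$ such rounds, and each contributes at least $1/32$.

{\bf Part (b).} Here $\hl_t=b_t$. Let $b_t^0$ and $b_t^1$ be the predictions on
the data $x_t\equiv0$ and $x_t\equiv1$. By \eqref{eq:b} and induction,
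$b_t^0+b_t^1=1$. Condition (F) puts both in $\Lambda$, so
$1/8\le b_t^1\le7/8$. Use the data $x_t\equiv1$ and the comparator
$\lambda_t\equiv1$. Then $V(0)=(T-1)(1-a)/2\le1/2$, and each round contributes
at least $-\log(7/8)-1/8\ge1/128$. \hfill$\square$

\section{Notation Legend}
\begin{tabular}{p{.16\linewidth}p{.74\linewidth}}
Symbol & Meaning\\ \hline
$p$ & Dimension of the rate vectors\\
$T,\ \delta,\ n$ & Horizon, length of a round, and number of rounds\\
$\alpha,\ a$ & Decay per unit time and per round\\
$x_t,\ y_t$ & Event counts in round $t$ and their discounted version\\
$\bmu,\ \Lambda$ & Baseline rates and the box containing the comparator\\
$\cW,\ D$ & Candidate networks and a bound on their diameter\\
$\hl_t,\ \hW_t$ & Estimates of the rates and the network\\
$\eta_t,\ \rho_t,\ q_t$ & The two step sizes, and $a(1-\eta_t)$\\
$b_t,\ K_t$ & Intercept and slope in $\hl_t=b_t+\hW_tK_t$\\
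$g_t,\ r_t$ & Loss gradient at $\hl_t$, and the residual in \eqref{eq:split}\\
$B,\ \kappa,\ G$ & Bounds on $\|x_t/\delta-\lambda_t\|$, $\|K_t\|$ and
  $\|g_t\|$\\
$R,\ V(W)$ & Regret, and variation of the comparator relative to $W$
\end{tabular}

\end{document}
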